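\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsfonts,url}
\usepackage[linesnumbered,ruled,vlined,algosection]{algorithm2e}

\def\la{\lambda}
\def\RR{\mathbb R}
\def\CC{\mathbb C}
\def\ii{\mathrm i}
\def\spanl{\mathrm{span}}
\def\diag{\mathrm{diag}}
\def\dist{\mathrm{dist}}
\def\tr{\mathrm{tr}}
\def\cV{\mathcal V}
\def\cW{\mathcal W}
\def\cI{\mathcal I}
\def\cJ{\mathcal J}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\SetKwInput{KwData}{Input}
\SetKwInput{KwResult}{Output}

\begin{document}

\title[Factorizations and solves in shift-invert eigensolvers]
      {The trade-off between factorizations and linear solves
       in block shift-invert eigensolvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

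\keywords{Shift-invert preconditioning, block eigensolvers, choice of shifts,
query complexity. \hfill January 2027}

\begin{abstract}
A shift-invert eigensolver pays a factorization for each new shift
and a linear solve for each new vector. Known convergence estimates
treat given shifts in terms of eigenvalue gaps. They do not say how these two
costs can be exchanged when many eigenpairs are wanted.
Let $N$ be the least number of solves with which a randomized algorithm,
using $p$ real or complex shifts, computes the $m$ smallest eigenpairs
of every Hermitian matrix of order $n$ and norm at most one to accuracy $\delta$.
Put $L=\log(1/\delta)$. For $m^6\le n\le1/\delta$ and $CL\le p\le\sqrt m$,
with an absolute constant $C$, we prove that $N$ is of exact order $m(1+L^2/p)$,
and that $N/m$ tends to one if and only if $p/L^2$ tends to infinity.
The upper bound does not need $n\ge m^6$. It is attained by a block method
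with residual-based shifts, without assumptions on gaps or multiplicities.
The lower bound holds for all adaptive algorithms, even if they know the
eigenvalues. We assume exact arithmetic and exact solves, let real
factorizations reveal the inertia, and do not count dense operations.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Vibration analysis and electronic structure calculations often require
a large number of eigenpairs from the lower end of a spectrum.
Shift-invert methods are a standard tool for this purpose.
Their user has to decide how many shifts to take, where to place them,
and how large the block of iterated vectors should be.
A new shift can save many steps, but it requires a new factorization,
which is usually far more expensive than a solve with existing factors.

We study these decisions for the eigenvalue problem $Hu=\la Su$
with Hermitian $H,S\in\CC^{n\times n}$ and positive definite $S$.
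The matrix $A=S^{-1/2}HS^{-1/2}$ has the same eigenvalues
$\la_1\le\cdots\le\la_n$, and
\[
 (A-\sigma I)^{-1}=S^{1/2}(H-\sigma S)^{-1}S^{1/2}.
\]
We therefore work with $A$, scaled so that $\|A\|\le1$.
The task is to find $Z\in\CC^{n\times m}$ with
\begin{equation}\label{goal}
 Z^*Z=I,\qquad \tr(Z^*AZ)\le\la_1+\cdots+\la_m+\delta.
\end{equation}
Then each of the $m$ Ritz values in $\spanl\{Z\}$ has an error of at most $\delta$.
Throughout, $L=\log(1/\delta)$.

Our starting point is the analysis by Zhou, Bai, Cai and Neymeyr \cite{ZBCN}
of the block preconditioned steepest descent iteration with implicit deflation
(BPSD-id), which continues the single-vector analysis in \cite{CBPS}.
Suppose that $i-1$ eigenvectors are deflated, the block size is $b$,
and the preconditioner is $(H-\sigma S)^{-1}$ with $\sigma<\la_i$.
For the $t$th Ritz value, \cite[Theorem 4.1]{ZBCN} gives the convergence factor
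\[
 \left(\frac{\kappa}{2-\kappa}\right)^2\quad\mbox{with}\quad
 \kappa=\left(\frac{\la_{i-1+t}-\sigma}{\la_{i+b}-\sigma}\right)
 \left(\frac{\la_n-\la_{i+b}}{\la_n-\la_{i-1+t}}\right).
\]
This factor favors large blocks and frequently updated shifts,
but it does not account for their price.
In \cite[Example 5.2]{ZBCN}, updating the shift in an approximate solver
reduces the number of steps and yet increases the computing time.
The choice of shifts and block sizes is named there as an open topic.
For the shift-invert Lanczos method, the same choice is made by
well-tested heuristics \cite{ER,GLS}.

Two extreme strategies are familiar.
Inverse iteration with accurate shifts needs few solves per eigenvector,
but a factorization for each separated eigenvalue.
Subspace iteration with Zolotarev filters \cite{GPTV} applies one rational
function to at least $m$ vectors. If the gap behind $\la_m$ is a power of
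$\delta$, its estimates give $O(L)$ factorizations and $O(mL^2)$ solves.
One may ask whether few factorizations and few solves per eigenpair
can be had together, for every spectrum.

Let $N_*=N_*(n,m,p,\delta)$ be the least number of solves with which
an algorithm using at most $p$ shifts attains \eqref{goal} for every $A$,
with probability at least $1/2$; see Definition~\ref{model}.
Our main result is the following.

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ with the following property.
Let $2\le m\le n$ and $0<\delta\le1/n$, let $p$ be an integer with
$CL\le p\le\sqrt m$, and put $\xi=L^2/p$. Then
\begin{equation}\label{upper}
 N_*\le m\,\big(1+C\xi^{1/4}+C\xi\big).
\end{equation}
If in addition $n\ge m^6$, then
\begin{equation}\label{lower}
 N_*\ge m\,(1+c\,\xi).
\end{equation}
\end{theorem}

Where both bounds apply, $N_*$ is of exact order $m(1+L^2/p)$.
With a number of factorizations of order $L$, the optimal number of solves
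is of order $mL$, a factor $L$ below the estimate for filtered subspace iteration.
A bounded number of solves per eigenpair is possible exactly when $p/L^2$
stays away from zero. Asymptotically one solve per eigenpair is possible
exactly when $p/L^2\to\infty$. The constants which we obtain are large,
so the theorem describes orders of growth and not running times.

To our knowledge, neither bound has a counterpart in the literature.
The closest upper bounds concern polynomial Krylov methods whose random
starting block has fewer than $m$ columns \cite{MMM,CEMMR,KS}.
The recent estimate of Kressner and Shao \cite{KS} has the optimal dependence on the gaps
$\la_{i+b}-\la_i$. It requires that multiplicities do not exceed $b$,
and its number of products grows like $(\la_{m+1}-\la_m)^{-1/2}$.
The closest lower bound is due to Simchowitz, El Alaoui and Recht \cite{SER}.
They show that order $m\log n/\sqrt{\mathrm{gap}}$ matrix-vector products
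are necessary for large $n$; shifted solves are not admitted there.
For single-vector rational Krylov methods with prescribed poles, the asymptotic
convergence of Ritz values is described by potential theory in \cite{BGV}.
Our lower bound also uses potentials, but for finite $N$ and arbitrary algorithms.

Section~\ref{sec:alg} fixes the cost model and presents a block algorithm.
Section~\ref{sec:upper} estimates its cost and accuracy and proves \eqref{upper}.
Section~\ref{sec:lower} turns an arbitrary algorithm into the solution
of a rational interpolation problem and deduces \eqref{lower},
together with a stronger bound for $p\ll L$.

\section{Cost model and a block algorithm with adaptive shifts}\label{sec:alg}

We denote by $u_1,\ldots,u_n$ orthonormal eigenvectors of $A$,
by $\|\cdot\|$ the Euclidean or spectral norm, and by $\Pi_{\mathcal X}$
the orthogonal projector onto a subspace $\mathcal X$.
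A \emph{Gaussian} matrix has independent standard complex normal entries.
Such an entry has modulus less than $t$ with probability at most $t^2$.
All constants in $O(\cdot)$ are absolute.

\subsection{Cost model}

\begin{definition}\label{model}
An algorithm knows $n,m,\delta$ and accesses the Hermitian matrix $A$,
$\|A\|\le1$, through two operations.
\begin{itemize}
\item A \emph{solve} with $\sigma\in\CC\cup\{\infty\}$ and $y\in\CC^n$ returns
$(A-\sigma I)^{-1}y$, or $Ay$ if $\sigma=\infty$.
If $\sigma$ is an eigenvalue, only this fact is returned.
\item A \emph{count} with $\sigma\in\RR$ returns the number of eigenvalues below $\sigma$.
\end{itemize}
All choices may depend on earlier answers and on random numbers,
and all other computations are exact and free.
The \emph{number of shifts} is the number of distinct finite $\sigma$
used in solves or counts. We let $N_*(n,m,p,\delta)$ be the least $N$ for which
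some algorithm never exceeds $p$ shifts and $N$ solves
and, for each $A$, attains \eqref{goal} with probability at least $1/2$.
\end{definition}

Each shift stands for one factorization of $H-\sigma S$.
For real $\sigma$ the factorization provides the count by Sylvester's law of inertia.
The model contains the BPSD-id with exact shift-invert preconditioners,
for any rule of choosing shifts and block sizes. It also contains
rational Krylov methods \cite{Ruhe} and contour integral methods.

\subsection{The algorithm}

We need a rational filter with few distinct poles.
The following construction is a variant of the multipole expansion in \cite{LLCE}.

\begin{lemma}\label{filter}
Let $\tau\in[-2,1]$, $\rho,\zeta\in(0,1/2]$ and
$E=\{x\in[-1,1]:|x-\tau|\ge\rho\}$. There is a function
\[
 \phi(x)=\sum_{j=1}^J\sum_{k=1}^s\frac{c_{jk}}{(x-z_j)^k},\qquad
 J=O\big(\log(1/\rho)\big),\quad s=\lceil\log_2(J/\zeta)\rceil,
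\]
which differs on $E$ by at most $\zeta$ from the indicator function of $(-\infty,\tau)$.
\end{lemma}
\begin{proof}
On $E$ the indicator function equals $(2\pi\ii)^{-1}\oint(z-x)^{-1}dz$,
taken along the rectangle with corners $-3\pm\ii$ and $\tau\pm\ii$.
The distance from $z$ to $E$ is at least $\max\{\rho,|\mathrm{Im}\,z|\}$
on the right side and at least $1$ on the other sides.
Dividing the right side dyadically, we get $J=O(\log(1/\rho))$ segments
with midpoints $z_j$ and lengths at most $\rho_j=\dist(z_j,E)$.
On the $j$th segment we truncate the series
$(z-x)^{-1}=-\sum_{k\ge1}(z-z_j)^{k-1}(x-z_j)^{-k}$ after $s$ terms.
The remainder is at most $2^{1-s}/\rho_j$.
After integration the total error is at most $J2^{-s}\le\zeta$.
\end{proof}

In the rest of this section and in Section~\ref{sec:upper} we assume
$m\le n$ and $0<\delta\le1/n$.
The algorithm has two integer parameters $d$ and $\ell$, subject to
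\begin{equation}\label{dl}
 d\ge\sqrt m,\qquad \ell\ge10,\qquad b=\ell d\le m,
\end{equation}
where $b$ is the block size. Its tolerances are
\begin{equation}\label{tol}
 \omega=\frac{\delta}{10n},\qquad \eta=\omega^{8\ell},\qquad
 h=\eta^4,\qquad \zeta=\eta^{8\ell}.
\end{equation}
Note that $n\ge100$ and $n\omega\le10^{-3}$.
For a cut point $\tau$, the candidate shifts form the grid
\[
 \Gamma=\{x+\ii h:\ x=-1,\,-1+h,\,-1+2h,\ldots,\ x\le\tau\}.
\]
For a block $Y\in\CC^{n\times b}$ and a subspace $\cW$ we define
\begin{equation}\label{res}
 R(\sigma)=\big(I-\Pi_{(A-\sigma I)\cW}\big)Y.
\end{equation}
This is the least residual of the system $(A-\sigma I)X=Y$ over $\cW$.
We call $\sigma\in\Gamma$ \emph{marked} if $\cW$ has a $d$-dimensional subspace
on which $\|(A-\sigma I)v\|\le\eta\|v\|$.

\begin{algorithm}
\caption{Block shift-invert sweep}\label{alg}
\KwData{$m$, $\delta$, and integers $d,\ell$ satisfying \eqref{dl}.}
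\KwResult{orthonormal $Z\in\CC^{n\times m}$.}
find $\tau_0$ with $\tau_0\le\la_m\le\tau_0+\omega^4$ by bisection of $[-1,1]$;
draw $\tau$ uniformly from $[\tau_0-\omega^4,\tau_0]$;
let $m_0$ be the count at $\tau$\;
$Y=\phi(A)G$ with Gaussian $G\in\CC^{n\times b}$
and $\phi$ from Lemma~\ref{filter} for $\rho=\omega^5$; \ $\cW=\{0\}$\;
for $\sigma\in\Gamma$ from left to right:
if fewer than $2d$ singular values of $R(\sigma)$ are at most $\eta^2$,
accept $\sigma$ and set $\cW=\cW+\spanl\{(A-\sigma I)^{-1}Y\}$\;
$\cV=\spanl\{Y\}+\cW$; among the real parts of the marked points choose
a maximal set $\mathcal M$ with mutual distances greater than $2\eta$\;
for $x\in\mathcal M$: compute $w=\eta\big(A-(x+\ii\eta)I\big)^{-1}y$
for fresh, uniformly distributed unit vectors $y$, and add $w$ to $\cV$
as long as $\dist(w,\cV)\ge2\omega^7$; discard the first $w$ which fails this test\;
$\cV=\cV+\spanl\{(A-\tau I)^{-1}G'\}$ with Gaussian $G'\in\CC^{n\times(m-m_0)}$\;
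return orthonormal Ritz vectors for the $m$ smallest Ritz values in $\cV$\;
\end{algorithm}

We comment on the individual lines of Algorithm~\ref{alg}.
\begin{itemize}
\item Line 2: The expensive filter acts on $b$ vectors only.
All accepted shifts share this block.
\item Line 3: A shift is accepted only if almost the whole block gains from it.
Selecting shifts by the size of a residual goes back to \cite{DLZ}.
The test uses neither a solve nor a factorization. Indeed, the identity
$A(A-\sigma I)^{-1}y=y+\sigma(A-\sigma I)^{-1}y$ gives the action of $A$
on all results of earlier solves, hence on $\cW$ and later on $\cV$.
\item Lines 4--5: A block of size $b$ cannot resolve a multiplicity above $b$.
Large clusters are therefore detected and completed separately,
with the stopping test of an adaptive randomized range finder \cite{HMT}.
\item Lines 6--7: The eigenvalues $\la_{m_0+1},\ldots,\la_m$ lie just above $\tau$.
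They are treated by one step of block inverse iteration,
and the lower ones are deflated implicitly by the Rayleigh--Ritz procedure.
\end{itemize}

\section{Gap-independent estimates}\label{sec:upper}

Let $P$ be the orthogonal projector onto $\spanl\{u_1,\ldots,u_{m_0}\}$.
Since $\tau\le\la_m$, we have $m_0<m$. The conditions
\begin{equation}\label{good}
 |\la_j-\tau|\ge\omega^5\ \mbox{ for all }j,\qquad \|G\|\le1/(2\omega)
\end{equation}
fail with probability at most $2n\omega+4n^2\omega^2\le3n\omega$,
by the choice of $\tau$ and Markov's inequality for $\|G\|_F^2$. They imply
\begin{equation}\label{Y}
 \|\phi(A)-P\|\le\zeta,\qquad \|Y\|\le1/\omega,\qquad \|(I-P)Y\|\le\zeta/\omega.
\end{equation}

\subsection{Number of shifts and solves}

We first show that few solves are wasted. The tool is a volume argument
known from greedy algorithms for reduced bases \cite{DPW}.

\begin{lemma}\label{vol}
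Let $0<t\le1/2$. Suppose that each of $w_1,\ldots,w_N$ has norm at most $1$
and distance at least $2t$ from the span of its predecessors.
Then at least $(1-1/\ell)N$ singular values of $[w_1,\ldots,w_N]$ are at least $t^\ell$.
\end{lemma}
\begin{proof}
The product of the singular values $s_j$ is the product of the distances.
Since $\sum s_j^2\le N$ and $s_j\le\exp(s_j^2/2)$,
any partial product of the $s_j$ is at most $2^N$.
If $r$ of them are below $t^\ell$, then $(2t)^N\le2^Nt^{\ell r}$, so $r\le N/\ell$.
\end{proof}

\begin{lemma}\label{cost}
Assume \eqref{good}. Let $k$ be the number of shifts accepted in line 3,
and $N_2$ the number of vectors added in line 5. Then
\[
 kb+N_2\le(1+5/\ell)\,m_0,\qquad k\le2m/b\le d/5,\qquad |\mathcal M|\le m/d.
\]
\end{lemma}
\begin{proof}
When $\sigma$ is accepted, let $\alpha_1,\ldots,\alpha_{b-2d}$ be orthonormal
right singular vectors of $R(\sigma)$ for singular values above $\eta^2$.
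For $\alpha$ in their span and $v$ in the current $\cW$,
\[
 3\,\|(A-\sigma I)^{-1}Y\alpha-v\|\ge\|Y\alpha-(A-\sigma I)v\|\ge\eta^2\|\alpha\|.
\]
We list the vectors $w=\omega h(A-\sigma I)^{-1}Y\alpha_j$ in the order of acceptance.
By \eqref{Y} they satisfy $\|w\|\le1$ and $\|(I-P)w\|\le\zeta$.
Each has distance at least $\omega h\eta^2/3\ge2\eta^7$ from the span of its predecessors.
In particular, there are at most $n$ of them.
Let $\mathcal S\subseteq\cW$ be spanned by the left singular vectors of their matrix
for singular values at least $\eta^{7\ell}$. Lemma~\ref{vol} gives
\begin{equation}\label{r}
 r=\dim\mathcal S\ge(1-1/\ell)\,k(b-2d)\ge(1-3/\ell)\,kb.
\end{equation}
For $v\in\mathcal S$ we have
\begin{equation}\label{pure}
 \|(I-P)v\|\le\sqrt n\,\zeta\eta^{-7\ell}\|v\|\le\eta\|v\|.
\end{equation}
Thus $P$ is injective on $\mathcal S$, and $r\le m_0$.
With \eqref{r} and \eqref{dl} this proves the bound on $k$.

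Next let $\cV_1=\spanl\{Y\}+\cW$ be the subspace from line 4,
and let $W_2$ consist of the vectors added in line 5.
By Lemma~\ref{vol}, the matrix $(I-\Pi_{\cV_1})W_2$ has at least
$(1-1/\ell)N_2$ singular values not below $\omega^{7\ell}$. We split
\[
 W_2=(P-\Pi_{P\mathcal S})W_2+\Pi_{P\mathcal S}W_2+(I-P)W_2.
\]
The first term has rank at most $m_0-r$.
From \eqref{pure} and $\mathcal S\subseteq\cV_1$ we get
$\|(I-\Pi_{\cV_1})\Pi_{P\mathcal S}\|\le2\eta$.
The columns of the last term have norm at most $\eta\omega^{-5}$,
because $x\le\tau$ for $x\in\mathcal M$.
Hence $(I-\Pi_{\cV_1})W_2$ is within
$\sqrt n\,(2\eta+\eta\omega^{-5})\le\omega^{8\ell-6}<\omega^{7\ell}$
of a matrix of rank at most $m_0-r$. It follows that $(1-1/\ell)N_2\le m_0-r$.
Adding \eqref{r} yields $kb+N_2\le m_0/(1-3/\ell)\le(1+5/\ell)m_0$.

Finally, if $\sigma$ is marked, then $A-\sigma I$ has $d$ singular values at most $\eta$.
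So $d$ eigenvalues lie within $\eta$ of $\mathrm{Re}\,\sigma$,
and by \eqref{good} they are below $\tau$.
These groups are disjoint for different points of $\mathcal M$.
\end{proof}

\subsection{Accuracy of the trial subspace}

The sweep only ensures that each $R(\sigma)$ is small on $2d$ of its $b$ directions.
The next lemma shows that this is enough. Its proof removes one row of the
random block, a common device in estimates of smallest singular values.

\begin{lemma}\label{capture}
Apart from an event of probability at most $2n\omega$,
the conditions \eqref{good} imply $\|(I-\Pi_{\cV})P\|\le\omega^5$ after line 5.
\end{lemma}
\begin{proof}
\emph{First exceptional event.}
Fix $\tau$ as in \eqref{good}, an index $i\le m_0$, and a set
$\Sigma\subseteq\Gamma$ with $|\Sigma|\le d/5$. Put
\[
 \mathcal X=(A-\la_iI)\sum_{\sigma\in\Sigma}\spanl\{(A-\sigma I)^{-1}Y\},
 \qquad R_i=(I-\Pi_{\mathcal X})(I-u_iu_i^*)Y.
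\]
Both are orthogonal to $u_i$, so we have the orthogonal splitting
\begin{equation}\label{split}
 (I-\Pi_{\mathcal X})Y\alpha=\phi(\la_i)\,(u_i^*G\alpha)\,u_i+R_i\alpha.
\end{equation}
Since $A-\la_iI$ annihilates $u_i$, both $\mathcal X$ and $R_i$ depend only on the rows
$u_j^*G$ with $j\ne i$. Let $\mathcal E_{i,\Sigma}\subseteq\CC^b$ be spanned by
right singular vectors for the $d$ smallest singular values of $R_i$,
with ties broken by a fixed rule. This subspace is independent of $u_i^*G$.
Hence, with probability at least $1-\eta^{2d}$,
\begin{equation}\label{hit}
 |u_i^*G\alpha|\ge\eta\quad\mbox{for some unit vector }\alpha\in\mathcal E_{i,\Sigma}.
\end{equation}
There are at most $(|\Gamma|+1)^{d/5}\le\eta^{-d}$ sets $\Sigma$.
So \eqref{hit} holds for all $i$ and $\Sigma$ at once,
except with probability $m\eta^d\le n\omega$.

\emph{Second exceptional event.}
Write $B_x=\eta(A-(x+\ii\eta)I)^{-1}$. At each trial in line 5,
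the vector $y$ is independent of a dominant unit right singular vector $v$
of $(I-\Pi_{\cV})B_x$, and $|v^*y|<\omega$ has probability at most $n\omega^2$.
There are at most $2n$ trials. Except with probability $2n^2\omega^2\le n\omega$,
every failed test therefore implies
\begin{equation}\label{stop}
 \|(I-\Pi_{\cV})B_x\|\le2\omega^6,
\end{equation}
and this remains true as $\cV$ grows.

We now assume \eqref{good} and exclude both events.
For $i\le m_0$ choose $\sigma\in\Gamma$ with $|\mathrm{Re}\,\sigma-\la_i|\le h$.
If $\sigma$ is marked, then $|x-\la_i|\le3\eta$ for some $x\in\mathcal M$.
The eigenvalue of $B_x$ on $u_i$ has modulus at least $10^{-1/2}$,
so \eqref{stop} gives $\dist(u_i,\cV)\le7\omega^6$.

Let $\sigma$ be unmarked. Enlarging $\cW$ does not increase the singular values
of $R(\sigma)$, and accepting $\sigma$ makes them zero.
For the final $\cW$ there is thus a $2d$-dimensional subspace $\mathcal E$
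on which $\|R(\sigma)\alpha\|\le\eta^2\|\alpha\|$. By \eqref{res} and \eqref{Y},
\[
 R(\sigma)\alpha=Y\alpha-(A-\sigma I)v(\alpha),\qquad
 \|(A-\sigma I)v(\alpha)\|\le\|\alpha\|/\omega
\]
with a linear map $v:\mathcal E\to\cW$. If this map had $d$ singular values
at least $1/(\omega\eta)$, then $\sigma$ would be marked.
Consequently $\|v(\alpha)\|\le\|\alpha\|/(\omega\eta)$
on a $d$-dimensional subspace of $\mathcal E$, and there
\begin{equation}\label{ateig}
 \|Y\alpha-(A-\la_iI)v(\alpha)\|
 \le\Big(\eta^2+\frac{2h}{\omega\eta}\Big)\|\alpha\|\le2\eta^2\|\alpha\|.
\end{equation}
Take for $\Sigma$ the set of accepted shifts, as permitted by Lemma~\ref{cost}.
Then $\mathcal X=(A-\la_iI)\cW\subseteq\spanl\{Y\}+\cW\subseteq\cV$.
By \eqref{split} and \eqref{ateig}, the $d$ smallest singular values of $R_i$
are at most $2\eta^2$. For $\alpha$ from \eqref{hit}, the vector \eqref{split}
lies in $\cV$, its $u_i$-component has modulus at least $\eta/2$,
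and the rest has norm at most $2\eta^2$. Thus $\dist(u_i,\cV)\le4\eta\le7\omega^6$.

The two cases together give $\|(I-\Pi_{\cV})P\|\le7\sqrt m\,\omega^6\le\omega^5$.
\end{proof}

It remains to add the eigenvalues next to the cut point.

\begin{theorem}\label{thmalg}
Let $m\le n$, $0<\delta\le1/n$, and let $d,\ell$ satisfy \eqref{dl}.
For every Hermitian $A$ with $\|A\|\le1$, with probability at least $1-\delta$,
Algorithm~\ref{alg} attains \eqref{goal} with at most
\[
 2m/d+O(L)\ \mbox{ shifts}\qquad\mbox{and}\qquad
 (1+5/\ell)\,m+O(\ell^3dL^2)\ \mbox{ solves.}
\]
\end{theorem}
\begin{proof}
Let $G'_0=[u_{m_0+1},\ldots,u_m]^*G'$, a square Gaussian matrix of order $m_1=m-m_0$.
We have $\|(G_0')^{-1}\|_F^2=\sum_j t_j^{-2}$, where $t_j$ is the distance of
the $j$th row from the span of the others, and $t_j<\sqrt{m_1}\,\omega$ has probability
at most $m_1\omega^2$. Together with Markov's inequality for $\|G'\|_F^2$, this shows that
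\[
 \|(G_0')^{-1}\|\le1/\omega,\qquad\|G'\|\le1/\omega
\]
except with probability $2n^2\omega^2\le n\omega$.
We assume these bounds, \eqref{good} and the conclusion of Lemma~\ref{capture}.
The total failure probability is at most $6n\omega\le\delta$.

Put $X=(A-\tau I)^{-1}G'$, and let $v=(I-P)X\alpha$ for some $\alpha\in\CC^{m_1}$.
Since $\tau<\la_j\le\tau+2\omega^4$ for $m_0<j\le m$,
we have $\|\alpha\|\le2\omega^3\|v\|$. Therefore
\[
 \|(A-\tau I)v\|\le\|\alpha\|/\omega\le2\omega^2\|v\|,
\]
and, because $X\alpha\in\cV$,
\[
 \dist(v,\cV)\le\omega^5\|PX\alpha\|\le\|\alpha\|/\omega\le2\omega^2\|v\|.
\]
Let $Z_0\in\CC^{n\times m}$ consist of $u_1,\ldots,u_{m_0}$ and an orthonormal basis of
$\spanl\{(I-P)X\}$. Then
\[
 \tr(Z_0^*AZ_0)\le\la_1+\cdots+\la_m+2m\omega^2,\qquad
 \|(I-\Pi_{\cV})Z_0\|\le2\sqrt m\,\omega^2\le\omega.
\]
The orthonormal polar factor $Z_1$ of $\Pi_{\cV}Z_0$ has its columns in $\cV$
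and satisfies $\|Z_1-Z_0\|\le2\omega$. Its trace error is thus at most
$2m\omega^2+4m\omega\le\delta$. The Ritz vectors minimize the trace over $\cV$,
which proves \eqref{goal}.

As to the cost, $\log(1/\omega)=O(L)$ and $\log(1/\zeta)=O(\ell^2L)$.
Lines 1 and 2 use $O(L)$ shifts and $O(b\ell^2L^2)$ solves.
By Lemma~\ref{cost}, lines 3 to 5 use at most $2m/d$ shifts and
$(1+5/\ell)m_0+m/d$ solves, where $m/d\le d$.
Line 6 reuses the shift $\tau$ for $m-m_0$ solves.
\end{proof}

\begin{proof}[Proof of \eqref{upper}]
Choose $d=\lceil4m/p\rceil$ and $\ell=\max\{10,\lceil\xi^{-1/4}\rceil\}$.
Then $\sqrt m\le d\le5m/p$. For large $C$ we also have $\ell\le p/5$, so \eqref{dl} holds,
and the number of shifts is at most $p/2+O(L)\le p$.
The number of solves is at most $m(1+5/\ell+O(\ell^3\xi))$, where
$1/\ell\le\xi^{1/4}$ and $\ell^3\xi\le1000\xi+8\xi^{1/4}$.
The algorithm is stopped if it would exceed one of these budgets.
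\end{proof}

\begin{remark}
For $p\le L^2$ this choice gives $\ell=10$ and a block size of order $m/p$,
whatever the sizes of the clusters. The term $mL^2/p$ is the cost of filtering
this one block. All later stages together take at most $3m/2$ solves.
\end{remark}

\section{Lower bounds for arbitrary shifts and block sizes}\label{sec:lower}

We now consider any algorithm from Definition~\ref{model}
with at most $p$ shifts and $N$ solves.
The auxiliary notation of the previous two sections is no longer in force.
We record unused solves, and solves at an eigenvalue, as products with the zero vector.
Then a run has exactly $N$ solves, whose shifts $\sigma_1,\ldots,\sigma_N$
are not eigenvalues and take at most $p+1$ values in $\CC\cup\{\infty\}$.
A scalar rational function is called \emph{admissible} if its poles on the Riemann sphere,
counted with multiplicity, are among $\sigma_1,\ldots,\sigma_N$. We put $K=N+m$.

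\subsection{A rational formulation of arbitrary algorithms}

The first lemma reveals a random eigenbasis step by step,
as is done for matrix-vector products in \cite{CPLLN}.
Its part (ii) says that the whole output carries only $N$ poles,
however the solves are distributed over the starting vectors.

\begin{lemma}\label{rational}
Apply the algorithm to $A=Q^*\Lambda Q$, where $\Lambda=\diag(\la_1,\ldots,\la_n)$
is fixed and $Q$ is a Haar distributed unitary matrix.
Jointly with the run one can construct a Gaussian $G\in\CC^{n\times K}$
with rows $g_i$ and a $K\times m$ rational matrix function $F$ such that almost surely
\begin{itemize}
\item[(i)] the $i$th row of $QZ$ is $g_iF(\la_i)$ for $i=1,\ldots,n$;
\item[(ii)] $\det(B_0+B_1F(z)B_2)$ is admissible
for all constant matrices $B_0,B_1,B_2$ of fitting sizes.
\end{itemize}
\end{lemma}
\begin{proof}
Counts depend on $\Lambda$ only. We fix the random numbers of the algorithm
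and generate $Q$ during the run. At each time $Q$ is known on a subspace $\mathcal D$,
initially $\{0\}$, and given the past it is uniformly distributed
among the unitary extensions. Two moves enlarge $\mathcal D$ and keep this property.
For a unit vector $e\perp\mathcal D$ determined by the past,
$Qe$ is uniform on the unit sphere of $(Q\mathcal D)^\perp$;
we take for it the normalized projection of a new column of $G$ onto this space.
For a unit vector $e\perp Q\mathcal D$ determined by the past,
we draw $Q^*e$ independently and uniformly from the unit sphere of $\mathcal D^\perp$.

For the $j$th solve, with right-hand side $y_j$, at most one move of the first kind
reveals $Qy_j$. Put $x_j=(\Lambda-\sigma_jI)^{-1}Qy_j$, or $x_j=\Lambda Qy_j$
if $\sigma_j=\infty$. At most one move of the second kind reveals the answer $Q^*x_j$.
At the end, at most $m$ moves of the first kind reveal $QZ$.
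So $K$ columns of $G$ suffice, and by induction
\[
 Qy_j=Gc_j+\sum_{k<j}t_{kj}x_k,\qquad QZ=GF_0+[x_1,\ldots,x_N]F_1
\]
with suitable coefficients. Define $\CC^K$-valued rational functions by
\[
 f_j(z)=(z-\sigma_j)^{-1}\Big(c_j+\sum_{k<j}t_{kj}f_k(z)\Big),
\]
where the first factor is replaced by $z$ if $\sigma_j=\infty$.
The $i$th entry of $x_j$ is $g_if_j(\la_i)$.
Thus $F=F_0+[f_1,\ldots,f_N]F_1$ satisfies (i).

The recursion can be written as $[f_1,\ldots,f_N]E_1(z)=E_2(z)$,
where $E_1$ and $E_2$ are affine in $z$, $E_1$ is triangular,
and $\det E_1=\prod_{\sigma_j\ne\infty}(z-\sigma_j)$. By the Schur complement formula,
\[
 \det(B_0+B_1FB_2)=\frac1{\det E_1}
 \det\begin{bmatrix}E_1&-F_1B_2\\ B_1E_2&B_0+B_1F_0B_2\end{bmatrix}.
\]
Only the first $N$ columns of the last matrix depend on $z$.
Its determinant therefore has degree at most $N$, which proves (ii).
\end{proof}

\subsection{A spectrum with more clusters than shifts}

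With a sufficiently large absolute constant $C_0$, we assume
\begin{equation}\label{ass}
 L\ge1000,\quad 1\le p\le\delta^{-1/12},\quad m\ge8(p+1),\quad
 n\ge C_0\,p^3(N+m)^4/m^2.
\end{equation}
The map $\psi(w)=w^2/(2+w^2)$ takes the upper half-plane conformally onto
the complement of $[0,1]$ in the Riemann sphere, and it takes $\RR$ onto $[0,1)$. Put
\[
 q=8(p+1),\quad s=\frac{L}{10q},\quad a_\nu=e^{-\nu s}\ \ (-q<\nu\le2q),\quad
 d=\Big\lfloor\frac mq\Big\rfloor,\quad D=\Big\lceil\frac{64K^3}{d^2}\Big\rceil.
\]
The matrix $\Lambda$ has the negative eigenvalues
$\psi(\ii a_\nu)\in[-1,-\delta^{1/5}/2]$ for $1\le\nu\le q$,
with multiplicities $d_\nu\in\{d,d+1\}$ adding up to $m$.
Its other eigenvalues are the nonnegative numbers $\psi(x)$ for the \emph{nodes}
\[
 x=a_\nu\tan\frac{\pi k}{2D},\qquad -q<\nu\le2q,\quad k\in\mathbb Z,\quad|k|<D.
\]
These are at most $3qD$ distinct numbers. Each receives multiplicity at least $M=C_1K$,
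where the absolute integer $C_1$ is fixed in the next proof.
As $d\ge m/(2q)$, the last condition in \eqref{ass} leaves enough room for this.

\begin{lemma}\label{interp}
Assume \eqref{ass}, and let the algorithm attain \eqref{goal}
with probability at least $1/2$ for each matrix with the above spectrum.
Put $\vartheta=4\delta^{2/5}$. Then for the shifts of some run
there is an $m\times m$ rational matrix function $X$ such that
\begin{itemize}
\item[(i)] the $i$th row of $I-X(\la_i)$ is zero for $i=1,\ldots,m$;
\item[(ii)] $\|X(\psi(x))\|\le\vartheta$ at all nodes $x$;
\item[(iii)] $\det(B_0+B_1X(z)B_2)$ is admissible for all constant $B_0,B_1,B_2$.
\end{itemize}
\end{lemma}
\begin{proof}
A Gaussian $\widetilde G\in\CC^{M\times K}$ satisfies
$\|\widetilde G^*\widetilde G/M-I\|\le1/2$ except with probability
$2\cdot9^{2K}e^{-c_1M}$, where $c_1>0$ is absolute.
This follows from the Chernoff bound for $\|\widetilde G\alpha\|^2$
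on a $1/4$-net of the unit sphere; cf.~\cite[Sections 4.4 and 4.6]{Ver}.
Let $G_0$ consist of the first $m$ rows of the matrix $G$ from Lemma~\ref{rational}.
For each nonnegative eigenvalue $\la$ let $G_\la$ consist of $M$ of its rows.
These are $O(K^4)$ matrices, and $G_0$ can be extended to $M$ rows.
So for large $C_1$, with probability at least $0.9$,
\begin{equation}\label{embed}
 \|G_0\alpha\|\le2\|G_\la\alpha\|\quad\mbox{for all }\alpha\in\CC^K\mbox{ and all such }\la.
\end{equation}
We fix an outcome for which \eqref{goal}, \eqref{embed}
and the assertions of Lemma~\ref{rational} hold.

Split $QZ$ into its first $m$ rows $Z_0$ and the rest $Z_1$.
With the rows $z_i$ of $Z_0$, condition \eqref{goal} gives
\[
 \delta\ge\sum_{i\le m}|\la_i|\,(1-\|z_i\|^2)\ge\tfrac12\delta^{1/5}\|Z_1\|_F^2.
\]
Hence $Z_0$ is invertible and $\|Z_1Z_0^{-1}\|\le2\delta^{2/5}$.
Put $X(z)=G_0F(z)Z_0^{-1}$. Properties (i) and (iii) follow from Lemma~\ref{rational}.
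Since $G_\la F(\la)Z_0^{-1}$ is a submatrix of $Z_1Z_0^{-1}$,
property (ii) follows from \eqref{embed}.
\end{proof}

\subsection{The potential of the shifts}

We use the Green function of the upper half-plane and a decreasing majorant,
\[
 \gamma(w,w')=\log\left|\frac{w-\overline{w'}}{w-w'}\right|,\qquad
 \kappa(t)=\log\coth\frac t2=\log\Big(1+\frac2{e^t-1}\Big).
\]
By the triangle inequality,
\begin{equation}\label{major}
 \gamma(\ii a,w')\le\kappa\big(\big|\log(|w'|/a)\big|\big)\quad\mbox{for }a>0,
\end{equation}
with equality for $w'$ on the imaginary axis.
Let $w_j$ be the preimage of $\sigma_j$ under $\psi$ in the upper half-plane.
If $\sigma_j\in[0,1]$, the index $j$ is omitted from all conditions and sums involving $w_j$.
For $i\le m$ let $v_i$ be the preimage of $\la_i$. We study
\[
 U(w)=\sum_j\gamma(w,w_j)-\sum_{i\le m}\gamma(w,v_i)
\]
on the circles
\[
 \mathcal C_\nu=\{w:\gamma(w,\ii a_\nu)=T\},\qquad -q<\nu\le2q,\qquad
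 T=\kappa\big(\tfrac12\min\{s,1\}\big).
\]
By \eqref{major}, on and inside $\mathcal C_\nu$ we have
$|\log(|w|/a_\nu)|\le\frac12\min\{s,1\}$.
Hence $\gamma(w,v_i)\le T$ for all $i\le m$ and all $w$ on these circles.
Moreover, \eqref{ass} gives
\begin{equation}\label{T}
 5/s=50q/L\le p,\qquad 4\le e^T\le5/\min\{s,1\}\le\delta^{-1/12}.
\end{equation}

The next lemma is a Bernstein--Walsh inequality which only uses values at the nodes.

\begin{lemma}\label{bw}
Let $f$ be admissible with $|f(\psi(x))|\le\beta$ at all nodes, where $\beta>0$.
Let $\cJ\subseteq\{1,\ldots,m\}$, and let $f$ vanish, with multiplicity,
at the $\la_i$ with $i\le m$, $i\notin\cJ$. Then on every $\mathcal C_\nu$
\[
 |f(\psi(w))|\le\beta\exp\big(d+U(w)+|\cJ|\,T\big).
\]
\end{lemma}
\begin{proof}
We may assume $f\not\equiv0$. Let $w\in\mathcal C_\nu$, and regard
$u=\log(|f\circ\psi|/\beta)$ as a random variable on $\RR$
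with respect to the harmonic measure at $w$. Let $\bar u$ be its mean.
The Poisson--Jensen formula gives
\[
 \log\big(|f(\psi(w))|/\beta\big)
 \le\bar u+\sum_j\gamma(w,w_j)-\sum_{i\le m,\ i\notin\cJ}\gamma(w,v_i).
\]
So it suffices to show $\bar u\le d$.

The function $f\circ\psi$ has degree at most $2N$.
The set $\{u>0\}$ is therefore the positivity set of a real polynomial
of degree at most $4N$, and has at most $2N+1$ components.
None contains a node, so each has harmonic measure at most $1/(2D)$ at $\ii a_\nu$.
Since $e^{-T}\le1/4$, Harnack's inequality bounds its measure at $w$ by $1/D$.
Thus $u>0$ has probability $\theta\le2K/D\le d^2/(32K^2)\le1/2$.

Map the half-plane onto the unit disk by a M\"obius transformation with $w\mapsto0$.
Then $u$ is a constant plus at most $4N$ terms $\pm\log|e^{\ii t}-z_0|$ with uniform $t$.
By its Fourier series, each term has variance at most $\frac12\sum k^{-2}<1$.
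So $u$ has variance at most $16N^2$. If $\bar u>0$, Cantelli's inequality yields
$\bar u^2\le16N^2\theta/(1-\theta)\le d^2$.
\end{proof}

Let $U_\nu$ be the mean of $U$ over $\mathcal C_\nu$,
taken uniformly in the coordinate $(w-\ii a_\nu)/(w+\ii a_\nu)$. By Jensen's formula,
\begin{equation}\label{mean}
 U_\nu=\sum_j\min\{T,\gamma(\ii a_\nu,w_j)\}-\sum_{i\le m}\min\{T,\gamma(\ii a_\nu,v_i)\}.
\end{equation}
We call $\nu\in\{1,\ldots,q\}$ \emph{remote} if $|\log(|w_j|/a_\nu)|\ge s$ for all $j$.
Each distinct shift excludes at most two indices.
So at most $q/4$ clusters are not remote, and
\begin{equation}\label{half}
 \sum_{\nu\ \mathrm{remote}}d_\nu\ge m-(q/4)\,2d\ge m/2.
\end{equation}

The following lemma is the central step. On all circles, the potential of the shifts
must nearly dominate that of the wanted eigenvalues.
At a remote cluster it must be larger by an amount of order $dL$.

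\begin{lemma}\label{dominate}
For the run from Lemma~\ref{interp} put $\Theta=\log(1/\vartheta)-T$. Then
\[
 U_\nu\ge-2d\ \mbox{ for }-q<\nu\le2q,\qquad
 U_\nu\ge d_\nu\Theta-2d\ \mbox{ for remote }\nu.
\]
\end{lemma}
\begin{proof}
For $\cJ\subseteq\{1,\ldots,m\}$ let $f_{\cJ}(z)$ be the determinant of the matrix
whose $i$th row is taken from $X(z)$ if $i\in\cJ$ and from $I-X(z)$ otherwise.
By Lemma~\ref{interp} and Hadamard's inequality, $f_{\cJ}$ satisfies the assumptions
of Lemma~\ref{bw} with $\beta=\vartheta^{|\cJ|}(1+\vartheta)^{m-|\cJ|}$.

Let $X_{\cI}$ be the principal submatrix of $X$ for an index set $\cI$.
Its determinant is that of the matrix with the rows $\cI$ from $X$
and the other rows from $I=X+(I-X)$. Expanding the latter rows gives
\[
 \det X_{\cI}=\sum_{\cJ\supseteq\cI}f_{\cJ}.
\]
On $\mathcal C_\nu$, Lemma~\ref{bw} therefore implies
\[
 |\det X_{\cI}(\psi(w))|\le e^{d+U(w)}\,(\vartheta e^T)^{|\cI|}\,(1+2\vartheta e^T)^m.
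\]
By $m\le2qd\le32d\delta^{-1/12}$ and \eqref{T},
we have $2m\vartheta e^T\le256\,d\,\delta^{7/30}\le d$. Hence
\begin{equation}\label{point}
 U(w)\ge\log|\det X_{\cI}(\psi(w))|+|\cI|\,\Theta-2d
\end{equation}
for all $w\in\mathcal C_\nu$ other than the $w_j$.
The choice $\cI=\emptyset$ gives the first assertion.
For remote $\nu$ let $\cI=\{i\le m:v_i=\ii a_\nu\}$.
Then $\det X_{\cI}\circ\psi$ is holomorphic on and inside $\mathcal C_\nu$,
and it equals $1$ at $\ii a_\nu$ by Lemma~\ref{interp}(i).
The mean of its logarithmic modulus is thus nonnegative,
and averaging \eqref{point} gives the second assertion.
\end{proof}

\begin{theorem}\label{thmlow}
Let $n,m,p,N,\delta$ satisfy \eqref{ass}. If an algorithm with at most $p$ shifts
and $N$ solves attains \eqref{goal} with probability at least $1/2$
for every Hermitian $A$ with $\|A\|\le1$, then
\begin{equation}\label{low}
 N\ge m+\frac{mL}{400}\Big(\delta^{-1/(80(p+1))}-1\Big)
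  \ge m+\frac{mL^2}{64000\,p}.
\end{equation}
\end{theorem}
\begin{proof}
The term in parentheses is $e^s-1\ge s\ge L/(160p)$, which gives the second inequality.
For the first, note that $T\le L/12$ and $\Theta\ge19L/60-\log4$ by \eqref{T}.
Put $\kappa_*=\sum_{k\ge1}\kappa(ks)$. We use the elementary facts
$\kappa(t)\le2/t$, $\int_0^\infty\kappa(t)\,dt=\pi^2/4$, and $\kappa(t)\le4e^{-t}$ for $t\ge1$.

Let $s\le1$, and put $W(w')=\sum_{-q<\nu\le2q}\min\{T,\gamma(\ii a_\nu,w')\}$.
Summing Lemma~\ref{dominate} over all $3q$ circles and using \eqref{mean}
and \eqref{half} gives
\begin{equation}\label{sum}
 \sum_jW(w_j)-\sum_{i\le m}W(v_i)\ge m\Theta/2-6m.
\end{equation}
The numbers $\log a_\nu$ have spacing $s$, so \eqref{major} implies
$W\le2T+2\kappa_*$ everywhere. Each $v_i$ is one of the points $\ii a_\nu$
and has at least $q$ further such points on either side. Since
\[
 2\sum_{k>q}\kappa(ks)\le\frac8s\,e^{-qs}\le2p\,\delta^{1/10}\le1,
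\]
we obtain $W(v_i)\ge T+2\kappa_*-1$. Inserting both bounds into \eqref{sum} yields
\[
 (N-m)(2T+2\kappa_*)\ge m\,(\Theta/2-T-7)\ge m\,(3L/40-8)\ge mL/15.
\]
Here $2T+2\kappa_*\le13/s\le26/(e^s-1)$, and \eqref{low} follows.

Let $s>1$. We sum over the remote $\nu$ only and drop the negative terms in \eqref{mean}.
By \eqref{major}, each $w_j$ contributes at most $2\kappa_*\le8/(e^s-1)$. Thus
\[
 \frac{8N}{e^s-1}\ge m\Theta/2-2m\ge mL/7.
\]
As $L(e^s-1)\ge1000$, this implies \eqref{low} as well.
\end{proof}

\begin{proof}[Proof of \eqref{lower}]
We take $N=N_*$ and may assume $N\le m(1+\xi)$.
From $p\le\sqrt m$ and $m^6\le n\le1/\delta$ we get $p\le\delta^{-1/12}$.
If $C$ is large, then $p\ge CL\ge C\log2$ is large.
Then $L\ge12\log p\ge1000$, $m\ge p^2\ge8(p+1)$, and $2+\xi\le p$. Hence $N+m\le mp$ and
\[
 C_0\,p^3(N+m)^4/m^2\le C_0\,p^7m^2\le p^8m^2\le m^6\le n.
\]
So \eqref{ass} holds, and Theorem~\ref{thmlow} gives \eqref{lower} with $c=1/64000$.
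\end{proof}

\begin{remark}
The proof of Theorem~\ref{thmlow} uses one fixed spectrum.
Knowing all eigenvalues in advance therefore does not help.
Under \eqref{ass}, the bound also covers $p\ll L$, where it shows that
the number of solves per eigenpair is at least of order $L\,\delta^{-1/(80(p+1))}$.
\end{remark}

\begin{remark}
Suppose that a factorization costs as much as $\varphi$ solves.
In the range where both bounds of Theorem~\ref{main} apply,
the total cost $\varphi p+N_*$ is of order $\varphi p+m+mL^2/p$.
If $L^2\le\varphi\le m/C^2$, its minimum over this range is of order $m+L\sqrt{\varphi m}$.
Up to a constant factor, Algorithm~\ref{alg} with $\ell=10$ attains this minimum
with about $L\sqrt{m/\varphi}$ shifts and a block size of order $\sqrt{\varphi m}/L$.
\end{remark}

\section{Conclusion}

For exact shift-invert preconditioning, we have treated the choice of shifts and block sizes
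raised in \cite{ZBCN} as a question of worst-case cost.
For $m^6\le n\le1/\delta$ and $CL\le p\le\sqrt m$, the optimal number of solves
with $p$ factorizations is of order $m(1+L^2/p)$.
This order is attained by filtering one block of size about $m/p$
and sharing it between shifts selected by a residual test.
No adaptive algorithm in the model improves on it by more than a constant factor.

Several points remain open. For $p\gg L^2$, the relative excess $N_*/m-1$
is only located between multiples of $L^2/p$ and $(L^2/p)^{1/4}$.
For $p<CL$ we have proved only a lower bound.
The restriction $p\le\sqrt m$ stems from the union bound in Lemma~\ref{capture}
and may be unnecessary. Finally, Algorithm~\ref{alg} uses complex shifts
and tolerances far below the usual working precision, and we have not tested it numerically.
A practical version would need an analysis of rounding errors and of inexact
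preconditioners, such as the effectively positive definite ones in \cite{CBPS,ZBCN}.

\begin{thebibliography}{99}

\bibitem{BGV}
B.~Beckermann, S.~G\"uttel, and R.~Vandebril,
\textit{On the convergence of rational Ritz values},
SIAM J. Matrix Anal. Appl. 31 (2010), 1740--1774.

\bibitem{CBPS}
Y.~Cai, Z.~Bai, J.E.~Pask, and N.~Sukumar,
\textit{Convergence analysis of a locally accelerated preconditioned steepest
descent method for Hermitian-definite generalized eigenvalue problems},
J. Comput. Math. 36 (2018), 739--760.

\bibitem{CEMMR}
T.~Chen, E.N.~Epperly, R.A.~Meyer, C.~Musco, and A.~Rao,
\textit{Does block size matter in randomized block Krylov low-rank approximation?},
arXiv:2508.06486, 2025.

\bibitem{CPLLN}
S.~Chewi, J.~de Dios Pont, J.~Li, C.~Lu, and S.~Narayanan,
\textit{Query lower bounds for log-concave sampling},
J. ACM 71 (2024), 29:1--29:42.

\bibitem{DPW}
R.~DeVore, G.~Petrova, and P.~Wojtaszczyk,
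\textit{Greedy algorithms for reduced bases in Banach spaces},
Constr. Approx. 37 (2013), 455--466.

\bibitem{DLZ}
V.~Druskin, C.~Lieberman, and M.~Zaslavsky,
\textit{On adaptive choice of shifts in rational Krylov subspace reduction
of evolutionary problems},
SIAM J. Sci. Comput. 32 (2010), 2485--2496.

\bibitem{ER}
T.~Ericsson and A.~Ruhe,
\textit{The spectral transformation Lanczos method for the numerical solution
of large sparse generalized symmetric eigenvalue problems},
Math. Comp. 35 (1980), 1251--1268.

\bibitem{GLS}
R.G.~Grimes, J.G.~Lewis, and H.D.~Simon,
\textit{A shifted block Lanczos algorithm for solving sparse symmetric
generalized eigenproblems},
SIAM J. Matrix Anal. Appl. 15 (1994), 228--272.

\bibitem{GPTV}
S.~G\"uttel, E.~Polizzi, P.T.P.~Tang, and G.~Viaud,
\textit{Zolotarev quadrature rules and load balancing for the FEAST eigensolver},
SIAM J. Sci. Comput. 37 (2015), A2100--A2122.

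\bibitem{HMT}
N.~Halko, P.G.~Martinsson, and J.A.~Tropp,
\textit{Finding structure with randomness: probabilistic algorithms for
constructing approximate matrix decompositions},
SIAM Rev. 53 (2011), 217--288.

\bibitem{KS}
D.~Kressner and N.~Shao,
\textit{Sharp bounds for cluster robustness of randomized small-block Lanczos methods},
arXiv:2612.20030, 2026.

\bibitem{LLCE}
L.~Lin, J.~Lu, R.~Car, and W.~E,
\textit{Multipole representation of the Fermi operator with application to the
electronic structure analysis of metallic systems},
Phys. Rev. B 79 (2009), 115133.

\bibitem{MMM}
R.A.~Meyer, C.~Musco, and C.~Musco,
\textit{On the unreasonable effectiveness of single vector Krylov methods
for low-rank approximation},
Proc. ACM-SIAM Symposium on Discrete Algorithms, 2024.

\bibitem{Ruhe}
A.~Ruhe,
\textit{Rational Krylov sequence methods for eigenvalue computation},
Linear Algebra Appl. 58 (1984), 391--405.

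\bibitem{SER}
M.~Simchowitz, A.~El Alaoui, and B.~Recht,
\textit{Tight query complexity lower bounds for PCA via finite sample deformed Wigner law},
Proc. ACM Symposium on Theory of Computing, 2018; arXiv:1804.01221.

\bibitem{Ver}
R.~Vershynin,
\textit{High-Dimensional Probability},
Cambridge University Press, 2018.

\bibitem{ZBCN}
M.~Zhou, Z.~Bai, Y.~Cai, and K.~Neymeyr,
\textit{Convergence analysis of a block preconditioned steepest descent
eigensolver with implicit deflation},
arXiv:2209.03407, 2022.

\end{thebibliography}

\end{document}
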